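# Sharp Γ-convergence thresholds for dynamic off-the-grid discretisations with Reeds-Shepp metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand and Laville untangle crossing trajectories by minimising, over measures on curves, a Reeds-Shepp energy relaxed by a parameter $\varepsilon$. They give a sufficient condition for the Γ-convergence of its discretisations at fixed $\varepsilon$. We let $\varepsilon$ tend to zero along with the discretisation and find a necessary and sufficient condition. For curves made of $N$ Bézier arcs of degree $p$, the discretised energies Γ-converge to the sub-Riemannian energy if and only if
$$Np\,\varepsilon^{1/(3p-2)}\to\infty\qquad\text{and}\qquad N+\frac{p\log p}{\log(1/\varepsilon)}\to\infty .$$
We also compute limits beyond the threshold. With many arcs, the Reeds-Shepp metric is replaced by a sub-Finsler one. With a single arc, the orientation of a moving source is forced to be a polynomial of explicitly bounded degree. The proofs rest on a sharp estimate of how much a polynomial curve must slip sideways in order to turn.

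## 1. Introduction and contributions

This work concerns the recovery of moving point sources from a stack of images. In the off-the-grid approach of Bredies, Carioni, Fanzon and Romero [6, 7], and of Duval and Tovey [11], the unknown is a measure on a space of curves, penalised by kinetic energy. To separate crossing curves, Bertrand and Laville [4] add an orientation variable and use the relaxed Reeds-Shepp metric, in which sideways motion has weight $\varepsilon^{-2}$. This metric stands in for the sub-Riemannian model $\varepsilon=0$, where sideways motion is forbidden.

The main theorem of [4, Section 4] treats a fixed weight on curves and a sequence of discretisation spaces. It gives Γ-convergence provided that there are measurable approximation operators which never increase the weight, and it is applied to polygonal, Bézier and piecewise geodesic curves. Two questions remain. First, polygonal interpolation can in fact increase the relaxed Reeds-Shepp weight (Remark 4.2), so this application needs another argument. Second, $\varepsilon$ is meant to be small, and the theorem does not say which discretisations can follow it to zero.

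The closest results we know take one limit at a time. Duits, Meesters, Mirebeau and Portegies [10] prove convergence of the relaxed distance as $\varepsilon\to0$, without discretising the curves. Discretised curves for a fixed cost are studied in [11, 14], and recently in [1] for motion planning among obstacles.

The obstruction in the joint limit is akin to *shear locking* of finite elements for thin beams. It has been analysed for linear models [2, 3] and is observed numerically for nonlinear ones, see for instance [15]. However, the linearised constraint $\dot y=\theta$ has a dense set of piecewise quadratic solutions. The Reeds-Shepp constraint has no polynomial solution that both moves and turns, in any degree, and its thresholds are accordingly different.

### 1.1. Contributions

- We prove the criterion stated in the abstract, for arbitrary sequences $N,p$ with $Np\to\infty$ (Theorem 4.7). The same theorem shows that no condition is needed when $\varepsilon$ has a positive limit, or for piecewise geodesics.
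- We identify the Γ-limits beyond the threshold, and at the threshold for polygonal lines (Theorems 4.3 and 4.5).
- We show that the optimal order of slip of an arc of degree $p$ is $3p-2$, with matching bounds uniform in $p$ (Proposition 3.1 and Lemma 3.3).
- We show that the criterion is also necessary for the convergence of minimal values, even when only positions are observed (Corollary 5.1).

The principal special cases are as follows.

| Discretisation | Converges to the sub-Riemannian energy |
|---|---|
| polygonal, $N$ segments | iff $N\varepsilon\to\infty$ |
| $N$ arcs of fixed degree $p$ | iff $N^{3p-2}\varepsilon\to\infty$ |
| one Bézier curve of degree $p$ | iff $\log(1/\varepsilon)=o(p\log p)$ |
| piecewise geodesic | always |

### 1.2. Paper outline

Section 2 recalls the variational problem and reduces it to a question on single curves. Section 3 gives the two estimates on polynomial arcs, Section 4 the Γ-convergence results, and Section 5 their consequences for minimisers. A conformal mapping construction is deferred to Appendix A.

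### 1.3. Notations

We identify $\mathbb R^2$ with $\mathbb C$, and $\mathbb H$ is the open upper half-plane. The set $\mathcal X\subset\mathbb C$ is closed and convex with non-empty interior, and $\mathbb S^1=\mathbb R/2\pi\mathbb Z$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $[0,1]$. For a polynomial $z$ we set $z^*(t)=\overline{z(\bar t)}$. The function $\chi_P$ equals $0$ on $P$ and $+\infty$ elsewhere. The space $\mathcal M^+$ of finite non-negative Borel measures on a Polish space carries the narrow topology, which is metrisable. In proofs we often drop the index $n$ from parameters.

## 2. Dynamic off-the-grid with orientations: a short reminder of the setting

### 2.1. The Reeds-Shepp weight

Let $\Upsilon=C([0,1],\mathcal X\times\mathbb S^1)$ with the uniform distance. We write $\gamma=(x,\theta)$, where $\theta$ is a continuous real lift. When $\gamma$ is of class $H^1$, its *controls* are the real functions $u,v,\omega$ given by
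$$u+iv=\dot x\,e^{-i\theta},\qquad \omega=\dot\theta .$$
We call $v$ the *slip*, and say that $\gamma$ is *horizontal* if $v=0$.

**Definition 2.1 (Reeds-Shepp weights).** Fix $\xi>0$. For $\varepsilon>0$, let
$$K_\varepsilon(\gamma)=\int_0^1\big(u^2+\varepsilon^{-2}v^2+\xi^2\omega^2\big)\,dt$$
on $H^1$ curves. Let $K_0(\gamma)=\int_0^1(u^2+\xi^2\omega^2)\,dt$ on horizontal $H^1$ curves. These functionals equal $+\infty$ on all other curves.

**Lemma 2.2.**

1. If $\gamma_n(0)=\gamma(0)$ and the controls of $\gamma_n$ converge weakly in $L^2$ to those of $\gamma$, then $\gamma_n\to\gamma$ uniformly.
2. If $\gamma_n\to\gamma$ uniformly with controls bounded in $L^2$, then $\gamma\in H^1$, and both $\dot x_n$ and the controls converge weakly to those of $\gamma$.
3. If $\gamma_n\to\gamma$ uniformly and $\varepsilon_n\to\varepsilon\in[0,1]$, then $K_\varepsilon(\gamma)\le\liminf K_{\varepsilon_n}(\gamma_n)$.

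*Proof.* In (1), the compact embedding $H^1\subset C$ gives $\theta_n\to\theta$ uniformly. Hence $\dot x_n=(u_n+iv_n)e^{i\theta_n}$ converges weakly to $\dot x$, and $x_n\to x$ uniformly. In (2), $\gamma_n$ converges weakly in $H^1$, and we multiply $\dot x_n$ by the uniformly convergent factor $e^{-i\theta_n}$.

In (3) we may assume the weights bounded, so that (2) applies. For $\varepsilon'>\varepsilon$ we eventually have $K_{\varepsilon_n}\ge K_{\varepsilon'}$, and $K_{\varepsilon'}$ is weakly lower semicontinuous in the controls. Now let $\varepsilon'\downarrow\varepsilon$. ∎

### 2.2. An energy on measures

Fix $\alpha,\beta>0$, times $t_i\in[0,1]$, data $y_i$ in a Euclidean space, and bounded continuous kernels $\varphi_i$ with values in that space. To a Borel weight $K:\Upsilon\to[0,+\infty]$ we associate the energy on $\mathcal M^+(\Upsilon)$
$$E[K](\sigma)=D(\sigma)+\int_\Upsilon(\alpha+\beta K)\,d\sigma,\qquad D(\sigma)=\sum_{i=1}^T\Big\|\int_\Upsilon\varphi_i(\gamma(t_i))\,d\sigma-y_i\Big\| .$$
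Thus $E[K_\varepsilon]$ is the balanced energy of [4, Section 4] for the relaxed Reeds-Shepp metric. Its restriction to measures carried by a set $P$ is $E[K_\varepsilon+\chi_P]$. We only use that $D$ is continuous and non-negative.

### 2.3. From curves to measures

**Definition 2.3 (Γ-limits).** For functionals $F_n$ on a metric space, set
$$F_-(x)=\sup_{\delta>0}\liminf_n\inf_{B(x,\delta)}F_n,\qquad F_+(x)=\sup_{\delta>0}\limsup_n\inf_{B(x,\delta)}F_n .$$
The sequence *Γ-converges* to $F$ if $F_-=F_+=F$.

We use the following standard facts [9]. The functionals $F_\pm$ are lower semicontinuous. The values $F_-(x)$ and $F_+(x)$ are the minima of $\liminf F_n(x_n)$ and of $\limsup F_n(x_n)$ over sequences $x_n\to x$. Adding a continuous real function commutes with Γ-limits. Finally, $F_n$ Γ-converges to $F$ if and only if every subsequence has a further subsequence that does.

The next statement contains the abstract theorem of [4], whose hypothesis provides a recovery sequence for each curve. Its first part is the known Fatou lemma for weakly converging measures, see [12], and its second part uses only standard arguments.

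**Proposition 2.4.** Let $w_n\ge0$ be Borel and $w\ge0$ lower semicontinuous on a Polish space, with the value $+\infty$ allowed.

1. If $\sigma_n\to\sigma$ in $\mathcal M^+$, then $\int w_-\,d\sigma\le\liminf\int w_n\,d\sigma_n$.
2. The functionals $D+\int w_n\,d\sigma$ Γ-converge to $D+\int w\,d\sigma$ if and only if $w_n$ Γ-converges to $w$.

*Proof.* The functions
$$\phi_k(\gamma)=\min\Big\{k,\ \inf_{n\ge k}\inf_{\gamma'}\big(w_n(\gamma')+k\,d(\gamma,\gamma')\big)\Big\}$$
are bounded, Lipschitz and non-decreasing in $k$, and $\phi_k\le w_n$ for $n\ge k$. If $w_n>c$ on $B(\gamma,\delta)$ for all large $n$, then $\phi_k(\gamma)\ge\min(k,c,k\delta)$ for large $k$. Hence $\sup_k\phi_k\ge w_-$. Since $\int\phi_k\,d\sigma\le\liminf\int w_n\,d\sigma_n$, monotone convergence gives (1).

In (2) we may take $D=0$. Suppose that $w_n$ Γ-converges to $w$. The lower bound is (1). The upper bound holds for finitely supported measures, by moving each atom along a recovery sequence. Now let $\sigma\ne0$ with $\int w\,d\sigma<\infty$. Sample independently from the normalisation of $\sigma$, and give the empirical measures $\sigma^k$ the mass of $\sigma$. By Varadarajan's theorem and the law of large numbers, almost surely $\sigma^k\to\sigma$ and $\int w\,d\sigma^k\to\int w\,d\sigma$. Lower semicontinuity of the upper Γ-limit concludes.

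Conversely, suppose that the integrals Γ-converge. Testing on Dirac masses gives $w\le w_-$. If $\sigma_n$ is a recovery sequence for $\delta_\gamma$ and $B$ is an open ball centred at $\gamma$, then $\sigma_n(B)\to1$ and $\sigma_n(B)\inf_Bw_n\le\int w_n\,d\sigma_n$. Hence $w_+(\gamma)\le w(\gamma)$. ∎

## 3. Our main tool: the slip of a polynomial arc

### 3.1. A rigidity estimate

We first show that a polynomial arc with little slip can hardly turn. The exponential is eliminated through a Wronskian, as is classical in Padé approximation. We then use a minimum modulus estimate of Cartan type.

Two classical inequalities are needed [5]. A polynomial $Q$ of degree at most $d$ satisfies $\|Q'\|_\infty\le2d^2\|Q\|_\infty$ (Markov), and $|Q(t)|\le(7|t|)^d\|Q\|_\infty$ for complex $|t|\ge1$ (a weak form of Bernstein's growth bound).

**Proposition 3.1 (Rigidity).** For each $M>0$ there is a constant $C_1(M)$ with the following property. Let $p\ge1$ and $\eta>0$. Let $z\neq0$ be a complex polynomial of degree at most $p-1$, and $\theta$ a real polynomial of degree at most $p$, such that
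$$\|\theta'\|_2\le M,\qquad \|\operatorname{Im}(ze^{-i\theta})\|_2\le\eta\|z\|_2 .$$
Then for every integer $m\ge0$ there is a real polynomial $q$ of degree at most $m$ with
$$\|\theta-q\|_\infty\le p\,\big(C_1\,\eta^{1/(3p-2)}\big)^{m+1}.$$

*Proof.* Normalise $\|z\|_\infty=1$ and write $ze^{-i\theta}=u+iv$, so that $\|v\|_2\le\eta$. The letters $c,C$ denote positive absolute constants.

*Step 1: a small polynomial.* On the real line, $R=uv'-u'v$ equals
$$R=\frac{z^*z'-z\,(z^*)'}{2i}-\theta'zz^* . \tag{3.1}$$
It is therefore a real polynomial of degree at most $3p-3$. Markov's inequality gives $\|u'\|_2\le2p^2+M$ and $\|R'\|_\infty\le18p^2\|R\|_\infty$. With $\varphi=t(1-t)R$, integration by parts yields
$$\int_0^1R\varphi=-\int_0^1v\,(2u'\varphi+u\varphi')\le C(p^2+M)\,\eta\,\|R\|_\infty .$$
On the other hand, $|R|\ge\|R\|_\infty/2$ on a subinterval of length $1/(36p^2)$, so $\int_0^1R\varphi\ge cp^{-4}\|R\|_\infty^2$. Thus
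$$\|R\|_\infty\le Cp^6(1+M)\,\eta. \tag{3.2}$$

*Step 2: a good circle.* Let $\rho_0\ge2$, and let $\zeta$ run over the zeros of $z$ with multiplicity. Factorising $z$ and using $\|z\|_\infty=1$, we get
$$|z(t)|\ge\prod_\zeta\frac{\big|\rho-|\zeta|\big|}{1+|\zeta|}\qquad\text{for }|t|=\rho .$$
Average the logarithm of each factor over $\rho\in[\rho_0,2\rho_0]$. If $|\zeta|\ge4\rho_0$, the factor is at least $1/4$. Otherwise $1+|\zeta|\le5\rho_0$, and the mean of $\log\big|\rho-|\zeta|\big|$ is at least $\log(\rho_0/(2e))$.

Hence there is $\rho\in[\rho_0,2\rho_0]$ such that $|z|$, and so $|z^*|$, is at least $(10e)^{1-p}$ on $|t|=\rho$. By (3.2) and Bernstein's bound, there is $B=B(M)$ such that
$$\Big|\frac{R}{zz^*}\Big|\le B^{3p-2}\,\eta\,\rho^{3p-3}\qquad\text{on }|t|=\rho. \tag{3.3}$$

*Step 3: the coefficients of $\theta$.* Put $\delta=\eta^{1/(3p-2)}$, $\rho_0=1/(2B\delta)$ and $C_1=4B\max(1,M)$. If $\rho_0<2$, then $C_1\delta\ge\max(1,M)$ and $q=\theta(0)$ works.

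Otherwise take $\rho$ from Step 2 and write $\theta=\sum\theta_kt^k$. By (3.1),
$$\theta'(t)=\frac1{2i}\sum_\zeta\Big(\frac1{t-\zeta}-\frac1{t-\bar\zeta}\Big)-\frac{R}{zz^*}(t).$$
For $k\ge1$, the integral $\frac1{2\pi i}\oint_{|t|=\rho}t^{-k}(t-\zeta)^{-1}dt$ equals $0$ if $|\zeta|<\rho$, and $-\zeta^{-k}$ if $|\zeta|>\rho$. Cauchy's formula and (3.3) therefore give
$$k|\theta_k|\le\rho^{-k}\big(p-1+(B\delta\rho)^{3p-2}\big)\le p\,\rho_0^{-k}.$$
For $q=\sum_{k\le m}\theta_kt^k$ we obtain $\|\theta-q\|_\infty\le2p\rho_0^{-m-1}\le p(C_1\delta)^{m+1}$. ∎

### 3.2. Arcs with optimal slip

Consider an arc that turns by a small angle $s$. If $\theta$ is affine, Padé approximation of the exponential gives a slip of order $s^{2p-1}$. To reach the order $3p-2$ allowed by Proposition 3.1, the higher coefficients of $\theta$ must be used as well. This leads to a nonlinear system for power sums, which we solve in Appendix A.

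**Proposition 3.2 (Power sums).** There is an absolute constant $C_0\ge1$ such that, for every $p\ge2$, there are $a_1,\dots,a_{p-1}\in\mathbb C$ with
$$|a_j|\le\frac{C_0}p,\qquad \operatorname{Im}\sum_ja_j=1,\qquad \operatorname{Im}\sum_ja_j^k=0\quad\text{for }p<k<3p-2 .$$

**Lemma 3.3 (Model arcs).** For every $p\ge1$ there are a complex polynomial $Z_p$ of degree at most $p-1$, a real polynomial $\Theta_p$ of degree at most $p$, and $c_p\in[-C_0,C_0]$, with the following property. For real $|s|\le p/(2C_0)$ we have $Z_p(s)e^{-i\Theta_p(s)}=e^{\mu_p(s)+i\phi_p(s)}$, with $\mu_p,\phi_p$ real and
$$|\Theta_p'(s)-1|\le\frac{2C_0^2|s|}p,\qquad|\mu_p(s)-c_ps|\le\frac{C_0^2s^2}p,\qquad|\phi_p(s)|\le2\Big(\frac{C_0|s|}p\Big)^{3p-2}.$$

*Proof.* For $p=1$ take $Z_1=1$, $\Theta_1=s$ and $c_1=0$. For $p\ge2$ take $Z_p=\prod_j(1+a_js)$, so that
$$\log Z_p(s)=\sum_{k\ge1}\frac{(-1)^{k-1}}kA_ks^k,\qquad A_k=\sum_ja_j^k,\qquad |A_k|\le p\,(C_0/p)^k .$$
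Let $\mu_p$ be the real part of this series, $\Theta_p$ its imaginary part truncated at degree $p$, and $c_p=\operatorname{Re}A_1$. The remainder $\phi_p$ contains only terms with $k\ge3p-2$. With $y=C_0|s|/p\le1/2$, the three quantities are bounded respectively by
$$C_0\sum_{k\ge2}y^{k-1},\qquad p\sum_{k\ge2}\frac{y^k}k,\qquad p\sum_{k\ge3p-2}\frac{y^k}k ,$$
which gives the claim. ∎

## 4. Γ-convergence of the discretisations in the Reeds-Shepp case

### 4.1. Discretised spaces of curves

**Definition 4.1 (Curve discretisation).** Divide $[0,1]$ into $N$ *cells* of equal length.

- $P_{N,p}$ is the set of $(x,\theta)\in\Upsilon$ that are polynomial of degree at most $p$ on each cell.
- $Q_{N,\varepsilon}$ is the set of curves of $\Upsilon$ that are, on each cell, minimising constant-speed geodesics of the relaxed metric on $\mathbb C\times\mathbb S^1$.

The polygonal lines of [4] are $P_{N,1}$, and its Bézier curves are $P_{1,p}$.

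**Remark 4.2.** The verification in [4] that polygonal and Bézier sampling do not increase the weight treats the metric norm as independent of the base point. This matters for the Reeds-Shepp metric. The curve $(-ie^{it},t)$ has $K_\varepsilon=1+\xi^2$, whereas its polygonal interpolant of step $h$ has
$$K_\varepsilon=\frac{\sin^2(h/2)}{(h/2)^2}\Big[1+\frac{\varepsilon^{-2}-1}2\Big(1-\frac{\sin h}h\Big)\Big]+\xi^2=1+\xi^2+\frac{\varepsilon^{-2}-2}{12}h^2+O(h^4).$$
This is larger when $\varepsilon<1/\sqrt2$ and $h$ is small. The Γ-convergence asserted in [4] is nevertheless true, by Theorem 4.7(1).

From now on $\varepsilon_n\in(0,1]$ and $N_np_n\to\infty$. We set
$$K^n=K_{\varepsilon_n}+\chi_{P_{N_n,p_n}},\qquad E_n=E[K^n],\qquad r_n=\varepsilon_n^{1/(3p_n-2)},\qquad\kappa_n=N_np_nr_n ,$$
and denote by $K_\pm$ the Γ-limits of $K^n$. By Proposition 2.4, $E_n$ Γ-converges to $E[L]$, for a lower semicontinuous weight $L$, exactly when $K_-=K_+=L$. By Lemma 2.2, $K_-\ge K_0$ when $\varepsilon_n\to0$.

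Three observations will be used to prove upper bounds $K_+\le L$.

- *Density.* Since $K_+$ is lower semicontinuous, the bound passes from curves $\gamma^j$ to their uniform limit $\gamma$ whenever $\limsup L(\gamma^j)\le L(\gamma)$.
- *We may assume $\mathcal X=\mathbb C$.* Contracting $x$ slightly towards an interior point of $\mathcal X$ increases none of the weights $L$ below. Any uniform approximation of the contracted curve eventually lies in $\Upsilon$, and we conclude by density.
- *It suffices to prescribe controls.* Suppose that on each cell
$$u_n+iv_n=ze^{-i\vartheta},\qquad\omega_n=\vartheta',\qquad\deg z\le p-1,\quad\deg\vartheta\le p, \tag{4.1}$$
for polynomials $z$ and $\vartheta$, with $\vartheta$ real. Integrating these controls from $\gamma(0)$ gives a curve $\gamma_n\in P_{N,p}$, because $\theta_n-\vartheta$ is constant on each cell. If the controls converge in $L^2$ to those of $\gamma$, then $\gamma_n\to\gamma$ by Lemma 2.2.

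### 4.2. A growing number of arcs

For $0\le\kappa<\infty$ and $a,b\ge0$, put $\Lambda=12\kappa^2\xi^2$ and
$$f_\kappa(a,b)=\max_{0\le\tau\le1}\big\{a^2+b^2+2\tau ab-\Lambda\tau^2\big\}=\begin{cases}a^2+b^2+a^2b^2/\Lambda&\text{if }ab<\Lambda,\\(a+b)^2-\Lambda&\text{if }ab\ge\Lambda.\end{cases}$$
Since $a^2+b^2+2\tau ab=(1-\tau)(a^2+b^2)+\tau(a+b)^2$, the map $(z,\omega)\mapsto f_\kappa(|z|,\xi|\omega|)$ is convex. Let $L_\kappa(\gamma)=\int_0^1f_\kappa(|u|,\xi|\omega|)\,dt$ on horizontal $H^1$ curves, and $L_\kappa=+\infty$ elsewhere. In particular
$$L_0(\gamma)=\int_0^1\big(|u|+\xi|\omega|\big)^2dt .$$

**Theorem 4.3.** Suppose that $\varepsilon_n\to0$, $N_n\to\infty$ and $\kappa_n\to\kappa\in[0,\infty]$. The degrees $p_n$ are arbitrary.

1. If $\kappa=\infty$, then $E_n$ Γ-converges to $E[K_0]$.
2. If $\kappa<\infty$, then $L_0\le K_-+4C_1(1)\,\xi\kappa\sqrt{K_-}$ wherever $K_-$ is finite.
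3. If $\kappa=0$, or if $\kappa<\infty$ and $p_n\equiv1$, then $E_n$ Γ-converges to $E[L_\kappa]$.

*Proof of (1).* Only the upper bound is needed. By density, take a horizontal curve with continuous controls bounded by some $B$. On the cell starting at $t_0$, use (4.1) with
$$z=u(t_0)Z_p(s),\qquad\vartheta=\Theta_p(s),\qquad s=\omega(t_0)(t-t_0).$$
As $|s|\le B/N\to0$, Lemma 3.3 shows that these controls converge uniformly to $(u,0,\omega)$. It also gives, for large $n$,
$$\frac{|v_n|}{\varepsilon}\le\frac{4B}\varepsilon\Big(\frac{C_0B}{Np}\Big)^{3p-2}=4B\Big(\frac{C_0B}{\kappa_n}\Big)^{3p-2}\longrightarrow0 .$$
Hence $K^n(\gamma_n)\to K_0(\gamma)$.

*Proof of (2).* Along a subsequence, take $\gamma_n\to\gamma$ with $K^n(\gamma_n)\to K_-(\gamma)<\infty$. The curve $\gamma$ is horizontal. On a cell $I$, let $e_I^2$ be the mean of the integrand of $K_{\varepsilon_n}(\gamma_n)$, and $a_I^2$ the mean of $|\dot x_n|^2$. Let $\Delta_I$ be the increment of $\theta_n$ over $I$, and $b_I=\xi N|\Delta_I|$. Then $a_I^2+b_I^2\le e_I^2$.

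Rescale $I$ to $[0,1]$. The derivative of the rescaled angle has squared norm $N^{-1}\int_I\omega_n^2$, which is at most $1$ on all cells for large $n$. If $a_I>0$, apply Proposition 3.1 with $M=1$, $m=0$ and $\eta=\varepsilon e_I/a_I$. Since $e_I/a_I\ge1$, it gives $|\Delta_I|\le2C_1pr\,e_I/a_I$. Therefore $a_Ib_I\le2C_1\xi\kappa_ne_I$, which is also true if $a_I=0$. It follows that
$$(a_I+b_I)^2\le e_I^2+4C_1\xi\kappa_ne_I .$$

Let $\bar z_n$ and $\bar\omega_n$ be the step functions formed by the cell averages of $\dot x_n$ and $\omega_n$. Summing over the cells and using Cauchy-Schwarz, we find
$$\int_0^1\big(|\bar z_n|+\xi|\bar\omega_n|\big)^2\le K^n(\gamma_n)+4C_1\xi\kappa_n\sqrt{K^n(\gamma_n)} .$$
Since $N\to\infty$, the pair $(\bar z_n,\bar\omega_n)$ converges weakly to $(\dot x,\omega)$. Convexity concludes.

*Proof of (3), lower bound.* For $\kappa=0$ this is (2). Let $p=1$, so that $\kappa_n=N\varepsilon$, and let $\gamma_n\to\gamma$ with bounded weights. On each cell $\dot x_n$ and $\omega_n$ are constant, and $\Delta=\omega_n/N=O(N^{-1/2})$ uniformly. The mean of $v_n^2$ on the cell is at least
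$$\frac{|\dot x_n|^2}2\Big(1-\frac{\sin\Delta}\Delta\Big)=(1+o(1))\frac{|\dot x_n|^2\omega_n^2}{12N^2}.$$
The integrand of $K_\varepsilon$ equals $|\dot x|^2+\xi^2\omega^2+(\varepsilon^{-2}-1)v^2$. Hence, for any $\kappa'>\kappa$ and large $n$,
$$K^n(\gamma_n)\ge\int_0^1\Big(|\dot x_n|^2+\xi^2\omega_n^2+\frac{|\dot x_n|^2\omega_n^2}{12\kappa'^2}\Big)\ge\int_0^1f_{\kappa'}\big(|\dot x_n|,\xi|\omega_n|\big).$$
Convexity and $K_-\ge K_0$ give $K_-\ge L_{\kappa'}$. Now let $\kappa'\downarrow\kappa$.

*Proof of (3), upper bound.* First take a horizontal curve whose controls are step functions with $\xi|u\omega|\le\Lambda$ everywhere. On the cell with midpoint $t_0$, use (4.1) with $z=u(t_0)$ and $\vartheta=\omega(t_0)(t-t_0)$. These controls converge in $L^2$. If $\kappa=0$, then $u\omega=0$ and so $v_n=0$. If $\kappa>0$, then
$$\varepsilon^{-2}\int_0^1v_n^2\longrightarrow\int_0^1\frac{u^2\omega^2}{12\kappa^2}.$$
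In both cases $K^n(\gamma_n)\to L_\kappa(\gamma)$.

Next take general step controls, and consider a step on which $(a,b)=(|u|,\xi|\omega|)$ satisfies $ab>\Lambda$. The polynomial $X^2-(a+b)X+\Lambda$ has roots $0\le a_-<a<a_+$. Thus $(a,b)$ is a convex combination of $(a_-,a_+)$ and $(a_+,a_-)$. Moreover $a_-a_+=\Lambda$, and $f_\kappa$ takes the same value at these three points.

Alternate ever faster between the two latter values, in the right proportions and with the signs of $u$ and $\omega$. This gives curves of the first kind, with the same $L_\kappa$, whose controls converge weakly to the given ones. By Lemma 2.2 and density, $K_+\le L_\kappa$ for all step controls. Finally, step functions are dense in $L^2$, and $L_\kappa$ is continuous in $(u,\omega)\in L^2$. ∎

**Remark 4.4.** When $\kappa=0$, the discretised curves can do no better than alternate between moving straight and turning on the spot. On curves with $|u|=\xi|\omega|$, the limit $L_0$ is twice the intended weight $K_0$.

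### 4.3. A fixed number of arcs

Let $\Upsilon_{N,m}$ be the set of curves such that, on each of the $N$ cells, either $x$ is constant or $\theta$ is a polynomial of degree at most $m$.

**Theorem 4.5.** Suppose that $\varepsilon_n\to0$, $N_n\equiv N$ and $p_n\to\infty$. Let $m\ge0$ be an integer.

1. If $p_nr_n^{m+1}\to0$, then $K_-=+\infty$ outside $\Upsilon_{N,m}$.
2. If $p_nr_n^m\to\infty$, then $K_+\le K_0$ on $\Upsilon_{N,m}$.

When both conditions hold, $E_n$ Γ-converges to $E[K_0+\chi_{\Upsilon_{N,m}}]$.

*Proof.* (1) Along a subsequence, let $\gamma_n\to\gamma$ with bounded weights. Let $I$ be a cell on which $x$ is not constant. Then $\|\dot x_n\|_{L^2(I)}$ is eventually bounded away from zero, while $\|v_n\|_2=O(\varepsilon)$ and $\|\omega_n\|_2=O(1)$. After rescaling $I$, Proposition 3.1 applies with a fixed $M$ and $\eta=O(\varepsilon)$. On $I$, the angle $\theta_n$ is therefore within $O(pr^{m+1})$ of the polynomials of degree at most $m$. So $\theta|_I$ is such a polynomial.

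(2) By density, we may take a horizontal curve such that, on each cell $I$, the controls $u$ and $\omega$ are polynomials, and either $u=0$ or $\deg\theta\le m$. If $u=0$ or $m=0$, the controls on $I$ already have the form (4.1) for large $p$, with no slip.

Otherwise let $q$ be the polynomial $\theta|_I$, and set
$$\ell=\lfloor\sqrt p\rfloor,\qquad k=\lfloor(p-\ell)/m\rfloor .$$
Let $U_n$ be the Taylor polynomial of degree $\ell$ of the entire function $u\,e^{-c_kq}$. Since $c_k$ is bounded, $U_ne^{c_kq}\to u$ uniformly on $I$. Take
$$z=U_n\cdot(Z_k\circ q),\qquad\vartheta=\Theta_k\circ q .$$
Then $\deg z\le\ell+(k-1)m\le p-1$ and $\deg\vartheta\le km\le p$, as (4.1) requires.

Since $q$ is bounded on $I$ and $k\to\infty$, Lemma 3.3 shows that the controls converge uniformly to $(u,0,\omega)$. As $k=p/m+O(\sqrt p)$, it also gives
$$|v_n|\le C\,(C/k)^{3k-2}\le(C'/p)^{3p/m},$$
with constants independent of $n$. Using $\varepsilon\ge r^{3p}$, we conclude that
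$$\frac{|v_n|}\varepsilon\le\Big(\frac{C'}{pr^m}\Big)^{3p/m}\longrightarrow0 .$$
Hence $K^n(\gamma_n)\to K_0(\gamma)$. The last assertion follows from (1), (2) and $K_-\ge K_0$. ∎

**Remark 4.6.** Suppose that $\log(1/\varepsilon_n)/(p_n\log p_n)\to\lambda\in(0,\infty]$, and that $3/\lambda$ is not a positive integer. Then both conditions hold with $m=\lfloor3/\lambda\rfloor$. For a single Bézier curve, the limit thus changes at each of the values $\lambda=3,\frac32,1,\frac34,\dots$ For $\lambda>3$, every trajectory of finite weight lies on a straight line.

### 4.4. A necessary and sufficient condition

**Theorem 4.7 (Main theorem).** Let $\varepsilon_n\to\varepsilon\in[0,1]$ and $N_np_n\to\infty$.

1. If $\varepsilon>0$, then $E_n$ Γ-converges to $E[K_\varepsilon]$.
2. If $\varepsilon=0$, then $E_n$ Γ-converges to $E[K_0]$ if and only if
$$N_np_n\,\varepsilon_n^{1/(3p_n-2)}\to\infty\qquad\text{and}\qquad N_n+\frac{p_n\log p_n}{\log(1/\varepsilon_n)}\to\infty. \tag{C}$$
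3. If $N_n\to\infty$, then $E[K_{\varepsilon_n}+\chi_{Q_{N_n,\varepsilon_n}}]$ Γ-converges to $E[K_\varepsilon]$, whether or not $\varepsilon=0$.

*Proof.* The liminf inequalities come from Lemma 2.2.

(1) By density in $H^1$, let $\gamma$ be polynomial, of degree $d$. Take $\gamma_n=\gamma$ if $p_n\ge d$, and the polygonal interpolant otherwise. Along the latter indices $N_n\to\infty$. So $\gamma_n\to\gamma$ in $H^1$, and $K^n(\gamma_n)\to K_\varepsilon(\gamma)$.

(2) Along a subsequence with constant $N_n$, the second condition in (C) reads $\log(1/r_n)=o(\log p_n)$. It then implies
$$p_nr_n^m\to\infty\quad\text{for every }m. \tag{4.2}$$

Assume (C). Every subsequence has a further one along which $N_n$ either tends to infinity or is constant. In the first case, Theorem 4.3(1) applies. In the second, (4.2) and Theorem 4.5(2) give $K_+\le K_0$ on horizontal curves with polynomial controls, hence everywhere by density.

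Assume now that (C) fails. We exhibit a subsequence, and a horizontal curve $\bar\gamma\in\Upsilon$ with constant $u>0$, such that along this subsequence
$$K_-(\bar\gamma)>K_0(\bar\gamma). \tag{4.3}$$

If the second condition fails, there is a subsequence with $N_n$ constant and $r_n\le p_n^{-\delta}$ for some $\delta>0$. Then Theorem 4.5(1) applies for some $m$. Take $\theta=e^t$, an interior starting point, and $u$ small enough for the curve to stay in $\mathcal X$. This gives $K_-(\bar\gamma)=+\infty$.

If only the first condition fails, there is a subsequence with $\kappa_n\to\kappa<\infty$. By (4.2), $N_n\to\infty$ along it. Let $\bar\gamma$ run along a circle of radius $\rho$ in $\mathcal X$ at constant angular speed $\omega>0$, so that $u=\rho\omega$. If $K_-(\bar\gamma)=K_0(\bar\gamma)$, then Theorem 4.3(2) gives
$$2\xi\rho\,\omega^2\le4C_1(1)\,\xi\kappa\,\omega\sqrt{\rho^2+\xi^2}.$$
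This is false for large $\omega$, which proves (4.3).

(3) Here the argument of [4] is uniform in $\varepsilon_n$. Let $K_\varepsilon(\gamma)<\infty$. Join the nodal values of $\gamma$ by minimising geodesics, which exist because the relaxed metric is complete. The resulting curves satisfy $K_{\varepsilon_n}(\gamma_n)\le K_{\varepsilon_n}(\gamma)\to K_\varepsilon(\gamma)$. They are uniformly $\frac12$-Hölder and agree with $\gamma$ at the nodes, so they converge to $\gamma$. ∎

## 5. Consequences for the reconstruction of paths

An acquisition sees only positions, at finitely many times, so one might hope that the failure of (C) goes unnoticed. The second part of the next result excludes this.

**Corollary 5.1.** Let $\mathcal X$ be compact.

1. In each case of Section 4 where $E_n$ Γ-converges to some $E[L]$, we have $\inf E_n\to\min E[L]$. Any sequence with $E_n(\sigma_n)-\inf E_n\to0$ is relatively compact, and its cluster points minimise $E[L]$.
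2. If $\varepsilon_n\to0$ and (C) fails, there is a data term, with kernels that are polynomials in the position alone, for which $\inf E_n$ does not converge to $\min E[K_0]$.

*Proof.* (1) We have $\inf E_n\le D(0)$ and $E_n(\sigma)\ge\int(\alpha+\beta K_1)\,d\sigma$. The sublevel sets of $K_1$ are compact in $\Upsilon$. By Prokhorov's theorem, the sequence $E_n$ is equi-coercive, and the fundamental theorem of Γ-convergence [9] applies.

(2) Work along the subsequence in (4.3), with $\bar\gamma=(\bar x,\bar\theta)$. Let $(t_i)$ be dense in $[0,1]$, and set
$$D_T(\sigma)=T\sum_{i=1}^T\Big\|\int_\Upsilon\big(1,\,|x(t_i)-\bar x(t_i)|^2\big)\,d\sigma-(1,0)\Big\| .$$
Then $D_T(\delta_{\bar\gamma})=0$. Suppose that the minimal values converge for every $T$. We can then choose $n_T\uparrow\infty$ and $\sigma_T$ with
$$D_T(\sigma_T)+\int(\alpha+\beta K^{n_T})\,d\sigma_T\le\alpha+\beta K_0(\bar\gamma)+1/T .$$
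As in (1), the sequence $\sigma_T$ has a cluster point $\sigma$. The bound on $D_T$ shows that $\sigma$ is a probability measure carried by $\{x=\bar x\}$. By Proposition 2.4(1), $\int K_-\,d\sigma\le K_0(\bar\gamma)$.

In particular, $\sigma$-almost every curve is horizontal. Since $\dot{\bar x}$ never vanishes, such a curve is $(\bar x,\bar\theta)$ or $(\bar x,\bar\theta+\pi)$. The shift $\theta\mapsto\theta+\pi$ preserves every $K^n$, hence $K_-$. Thus $K_-(\bar\gamma)\le K_0(\bar\gamma)$, contrary to (4.3). ∎

## 6. Conclusion and outlook

We have determined exactly when polygonal and Bézier discretisations follow the relaxed Reeds-Shepp energy to its sub-Riemannian limit. Raising the degree is very effective: the threshold for $\varepsilon$ is $N^{-1}$ for polygonal lines, $N^{-4}$ for quadratic arcs and $N^{-7}$ for cubic arcs. This is consistent with the advantage of Bézier curves over polygonal lines reported in [4].

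We have not computed the Γ-limit in two critical windows. One is $N_n\to\infty$ and $\kappa_n\asymp1$ with $p_n\ge2$. The other is $N_n$ constant and $p_nr_n^m\asymp1$ for some $m\ge1$. Theorem 4.7 shows that the limit there is not $E[K_0]$. Our results also concern only the planar, balanced model with continuous junctions. Varying amplitudes, higher dimensions and smoother splines are natural next steps.

## Appendix A. A conformal construction of the model arcs

We prove Proposition 3.2. Fix $p\ge2$. We construct
$$F=\frac{Z}{Z^*}\,e^{-2i\Theta}=1+O(t^{3p-2}),\qquad Z=\prod_{j=1}^{p-1}(1+a_jt), \tag{A.1}$$
where $\Theta$ is a real polynomial of degree $p$.

The form $dF/F$ is then a differential with a single zero and prescribed residues. Such differentials are constructed and counted in [8, 13]. Here we also need a real structure and bounds uniform in $p$. We obtain both by unwinding the order star, in the sense of [17], of the quadratic Taylor polynomial of the exponential.

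### A.1. The level curves

Let $G(s)=e^{-s}(1+s+s^2/2)$. Its zeros are $-1\pm i$, and
$$G'(s)=-\tfrac12s^2e^{-s},\qquad G(s)=1-\tfrac16s^3+O(s^4).$$
Hence $\Sigma=\{s\ne0:|G(s)|=1\}$ is a smooth one-dimensional submanifold, closed in $\mathbb C\setminus\{0\}$. Near $0$ it consists of six arcs, with directions $\pm\pi/6$, $\pm\pi/2$ and $\pm5\pi/6$.

The set $\Sigma$ avoids both axes, since $G$ is positive and strictly decreasing on $\mathbb R$, and $|G(iy)|^2=1+y^4/4$. Near $0$ we have $|G|<1$ on the ray of angle $2\pi/3$. So the arc of direction $\pi/2$ lies in the second quadrant.

The first quadrant thus contains exactly one of the six arcs, and its component $\mathcal C$ in $\Sigma$ runs from $0$ to $\infty$. At infinity on $\mathcal C$ we have $\operatorname{Re}s=O(\log|s|)$, so $\arg s\to\pi/2$.

The second quadrant contains two of the arcs, and $|G|\to\infty$ at infinity there. These arcs are therefore the two ends of one component, which forms with $0$ a Jordan curve $\mathcal J$. By the maximum and minimum principles, $\mathcal J$ encloses a zero of $G$, which must be $-1+i$.

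### A.2. The domain

Let $\mathcal A=\log\mathcal C$, with the principal logarithm. This arc lies in $\{0<\operatorname{Im}w<\pi/2\}$ and joins $-\infty+i\pi/6$ to $+\infty+i\pi/2$. Define a domain $\Omega$ as follows.

- If $p$ is odd, $\Omega$ is the region between the complex conjugate of $\mathcal A$ and $\mathcal A+i\pi(p-1)$. Its only left end is called *main*. It has limiting heights $-\pi/6$ and $\pi/6+\pi(p-1)$.
- If $p$ is even, take the region between $\mathcal A$ and $\mathcal A+i\pi p$. Remove from it the logarithm of the closed region bounded by $\mathcal J$, the origin excepted. There are then two left ends. The *main* one has limiting heights $5\pi/6$ and $\pi/6+\pi p$.

In both cases $\Omega$ is simply connected and $|G(e^w)|=1$ on $\partial\Omega$. The main left end has limiting width $\pi(p-2/3)$, and the right end has limiting width $\pi p$.

The zeros of $G(e^w)$ are the points of $\log\sqrt2+i(\pm3\pi/4+2\pi\mathbb Z)$. Exactly $p-1$ of them lie in $\Omega$. Listed by increasing height, they satisfy
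$$|\operatorname{Im}w_j-\pi j|\le\pi,\qquad1\le j\le p-1. \tag{A.2}$$
Moreover, $\Omega$ contains the strip $\{0\le\operatorname{Im}w\le\pi(p-1)\}$ for odd $p$, and the strip $\{\pi\le\operatorname{Im}w\le\pi p\}$ for even $p$. The vertical segment $[w_1,w_{p-1}]$ therefore stays at distance at least $\pi/4$ from $\partial\Omega$. Its length is at most $\pi p$.

The boundary of $\Omega$ in the sphere is a finite union of arcs. By Carathéodory's theorem [16, Chapter 2], a conformal map $\psi:\mathbb H\to\Omega$ extends continuously to the boundary, with values in the sphere, and each end corresponds to one boundary point. Choose $\psi$ so that $0$ corresponds to the main left end and $\infty$ to the right end. The negative axis then corresponds to the top boundary arc, and the positive axis to the rest of the boundary.

### A.3. The function $F$

Set $F=G\circ\exp\circ\,\psi$. This function is holomorphic in $\mathbb H$ and continuous up to $\mathbb R$, with the value $1$ at the points that correspond to left ends. It has modulus one on $\mathbb R$, so by reflection it extends meromorphically to $\mathbb C$. Its zeros are the points $\zeta_j=\psi^{-1}(w_j)\in\mathbb H$, its poles are the points $\bar\zeta_j$, and all are simple.

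Put $a_j=-1/\zeta_j$ and define $Z$ as in (A.1). Then $FZ^*/Z$ is entire, has no zeros, has modulus one on $\mathbb R$ and equals $1$ at $0$. It is therefore $e^{-2i\Theta}$, with $\Theta$ entire, real on $\mathbb R$ and $\Theta(0)=0$.

We use the following remark at $0$ and at $\infty$ in $\overline{\mathbb H}$. If $\Phi$ is continuous on a punctured neighbourhood and $e^\Phi$ has a finite non-zero limit, then $\Phi$ has a finite limit. This holds because punctured half-discs are connected.

*At the origin.* Let $\nu$ be the order of vanishing of $F-1$. Since $F-1\sim-e^{3\psi}/6$, the function $3\psi-\nu\log t$ has a finite limit. Comparing its imaginary parts at $0^+$ and $0^-$ gives $\nu\pi=3\pi(p-2/3)$. Thus $\nu=3p-2$.

*At infinity.* Here $s=e^\psi\to\infty$, and
$$\exp(s-2\psi-2i\Theta)=\frac{1+s+s^2/2}{s^2}\,\frac{Z^*}Z$$
has a finite non-zero limit. Hence $2i\Theta=e^\psi-2\psi+O(1)$. As $\operatorname{Im}\psi$ is bounded, $2i\Theta\sim e^\psi$. So $|\Theta|\to\infty$ in $\overline{\mathbb H}$, and by symmetry in $\mathbb C$. Therefore $\Theta$ is a polynomial, of some degree $d$, and $\psi-d\log t$ has a finite limit. Comparing imaginary parts at $\pm\infty$ gives $d=p$.

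This proves (A.1). Taking logarithms near $0$, we get
$$\sum_{k\ge1}\frac{(-1)^{k-1}}k\Big(\operatorname{Im}\sum_ja_j^k\Big)t^k=\Theta(t)+O(t^{3p-2}).$$
Hence $\operatorname{Im}\sum_ja_j^k=0$ for $p<k<3p-2$.

### A.4. Uniform bounds

Let $g=\log\psi^{-1}$, with $0<\operatorname{Im}g<\pi$, and let $H(w)=\operatorname{Im}(w-p\,g(w))$. The function $H\circ\psi$ is bounded and harmonic in $\mathbb H$. Apart from at most two points, its boundary values on $\mathbb R$ lie in $[-\pi,\pi]$. Hence $|H|\le\pi$ in $\Omega$.

On the segment $[w_1,w_{p-1}]$, the interior gradient estimate for harmonic functions gives
$$|1-pg'|=|\nabla H|\le\frac{2\sup|H|}{\operatorname{dist}(w,\partial\Omega)}\le8 .$$
Integrating $|g'|\le9/p$ along the segment, we obtain $|a_j|\ge e^{-9\pi}\max_l|a_l|$ for every $j$.

From $|H(w_j)|\le\pi$ and (A.2) we also have $|\arg\zeta_j-\pi j/p|\le2\pi/p$. So $\frac1p\sum_j\sin\arg\zeta_j$ tends to $2/\pi$ as $p\to\infty$. This quantity is positive for each $p\ge2$, hence bounded below by an absolute constant $c>0$. Since $\operatorname{Im}a_j=|a_j|\sin\arg\zeta_j$, we conclude that
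$$\operatorname{Im}\sum_ja_j\ge c\,e^{-9\pi}\,p\,\max_l|a_l| .$$
Divide all the $a_j$ by the positive number on the left. The vanishing conditions are preserved, and Proposition 3.2 follows with $C_0=e^{9\pi}/c$. ∎
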